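# Minimizing Definers in General Modules for ALC Ontologies Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A general module of an ontology preserves all entailments over a given signature and may use axioms that do not occur in the input. For ALC, such modules are computed from an ontology over the signature and some auxiliary concept names, called definers, by replacing each definer with the concept it stands for. Whether all definers can be avoided is the existence problem for uniform interpolants, which is decidable. We show that, for every fixed k ≥ 1, it is undecidable whether k definers suffice, where a definer may stand for any concept. This holds already for ontologies with one role name and k+1 concept names. Moreover, the length of a shortest module with k definers has no computable bound. Without the restriction on concept names, undecidability extends to every logic between ALC and first-order logic. It is also undecidable whether one new definition suffices to obtain a uniform interpolant, and whether an ALC ontology with two concept names is interdefinable with an ontology that has only one.

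## 1 Introduction

Large ontologies are rarely needed as a whole. A user who is interested in a signature Σ wants a simple ontology that says the same about Σ as the original. *Modules* achieve this by selecting axioms [Cuenca Grau et al., 2008; Konev et al., 2009], and typically retain many names outside Σ. *Uniform interpolants* use no such names, but need not exist. For ALC, their existence is 2ExpTime-complete, and their worst-case size is triple exponential [Lutz and Wolter, 2011]. Jung et al. [2025] give a recent survey.

*General modules* lie between these extremes. They were first studied for lightweight logics [Nikitina and Glimm, 2012], and Yang et al. [2023] gave the first method for ALC. Their method introduces *definers* for subconcepts of the input, forgets the other names outside Σ, and finally replaces the definers by their concepts. Each surviving definer can bring unwanted vocabulary back into the result. Yang et al. therefore add rules, inspired by Sakr and Schmidt [2022], that eliminate some of them. In their experiments, definers survive in about one fifth of the successful runs. In a similar spirit, Lutz and Wolter [2011] propose to extend Σ minimally when no uniform interpolant exists.

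This raises the question of how many definers an ontology really needs. The two ends of the scale are well behaved. Keeping the definers gives a module of at most single exponential size [Yang et al., 2023], and it is decidable whether all of them can be avoided. We show that, if definers may stand for arbitrary concepts, it is undecidable whether all but one can be avoided. Saving a single definer can force a blow-up beyond every computable function.

This may be unexpected, since ALC has the tree model property and cannot describe grids. Our reduction uses the fact that a definer stores one bit per element. The input ontology keeps a hidden bit Q constant along certain paths of length three, and a second hidden bit G constant along all edges. If these paths always return to an indistinguishable element, the model behaves like a grid, and Q alone exhausts the capacity of one definer. If a path leads to a distinguishable element, Q is stored twice, which leaves room for G. One definer then suffices exactly if a given domino system does *not* tile the plane.

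Several ingredients have precedents. Undecidability is known for semantic modules [Konev et al., 2013], where hidden names range over arbitrary sets and can thus detect grids. We only preserve entailments, and every proposed solution can be checked effectively. Substitutions that locate an error within a bounded distance are used by Wolter and Zakharyaschev [2008] for unification with the universal modality. Storing information at locally recognizable markers follows Krieger [1982], and our counting argument is that of the Garden of Eden theorem [Moore, 1962; Myhill, 1963].

We contribute 1) the undecidability of definer minimization, also for all logics between ALC and first-order logic, 2) a non-computable lower bound on module length for each fixed positive number of definers, and 3) consequences for uniform interpolation and for minimizing the vocabulary of an ontology. For comparison, we also determine the complexity of minimizing length alone. All proofs are in the appendix.

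## 2 Preliminaries

ALC *concepts* are built from ⊤ and concept names using ¬, ⊓, ⊔, ∃r and ∀r, with the usual semantics. An *ontology* is a finite set of *axioms* C ⊑ C′, and C ≡ C′ abbreviates two axioms. A *signature* is a finite set of concept and role names, and sig(·) gives the names occurring in an expression. A *Σ-axiom* uses only names from Σ. The *length* ‖O‖ counts the occurrences of names and of ⊤ in O, and we identify ¬¬C with C. We write ∃rⁿ.C and ∀rⁿ.C for n nested restrictions, and ∃r^{≤n}.C for C ⊔ ∃r.C ⊔ … ⊔ ∃rⁿ.C.

Two ontologies are *Σ-inseparable*, written O₁ ≡_Σ O₂, if they entail the same Σ-axioms. Deciding this is 2ExpTime-complete, even if O₁ ⊆ O₂. Inseparability is preserved when Σ is extended by names that occur in neither ontology [Ghilardi et al., 2006; Konev et al., 2009].

**Definition 1** (General module [Yang et al., 2023]). M is a *general module* for O and Σ if O ⊨ M and O ≡_Σ M. It is a *uniform interpolant* if also sig(M) ⊆ Σ.

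A *domino system* 𝒯 = (T, H, V) consists of a finite set T of tiles and relations H, V ⊆ T×T. It *tiles the plane* if there is t: ℤ² → T with (t(x,y), t(x+1,y)) ∈ H and (t(x,y), t(x,y+1)) ∈ V for all x, y. The set of systems that do not tile the plane is RE-complete [Berger, 1966].

First-order formulas may use equality, concept names and role names. The *n-neighborhood* of an element d is the substructure induced by the elements at undirected distance at most n from d, with d distinguished. We use two classical facts [Gaifman, 1982; Hanf, 1965; see Ebbinghaus and Flum, 1995].

- **(L1)** For every formula φ(x) there is ρ such that any two elements of an interpretation with isomorphic ρ-neighborhoods agree on φ.
- **(L2)** For every sentence ψ there is R such that two interpretations of bounded degree agree on ψ if they realize the same isomorphism types of R-neighborhoods, each infinitely often.

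## 3 Presentations of General Modules

*Definers* D₁, D₂, … are concept names outside sig(O) ∪ Σ. A *substitution* σ maps finitely many concept names to concepts. We write Cσ and Nσ for the result of applying it, and def(σ) for the set of definitions A ≡ Aσ with A in the domain of σ.

**Definition 2** (Presentation). A *k-presentation* for O and Σ is a pair (N, σ), where N is an ontology and σ maps D₁, …, D_k to concepts without definers, such that

- **(P1)** sig(N) ⊆ Σ ∪ {D₁, …, D_k},
- **(P2)** N entails every Σ-axiom entailed by O, and
- **(P3)** O ⊨ Nσ.

The *definer number* dn_Σ(O) is the least k for which a k-presentation exists. In a *first-order* k-presentation, N may be any first-order sentence, and each D_iσ any first-order formula with one free variable and without definers.

If (N, σ) is a presentation, then Nσ is a general module, because each model of Nσ becomes a model of N when D_i is interpreted as D_iσ. The modules of Yang et al. [2023] arise in this way (see their Corollary 1 and Theorem 4), so dn_Σ(O) is always finite. It is 0 exactly if a uniform interpolant exists. Condition (P2) has to refer to N rather than Nσ. Otherwise the axiom ⊤ ⊑ D₁ would qualify, with D₁ standing for the entire ontology.

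**Example 1.** Let O contain ⊤ ⊑ ∃r.⊤, K ⊑ ∀r.¬K and ¬K ⊑ ∀r.K, and for X ∈ {G, Q} the axioms

X ⊑ ∀r.X,  ¬X ⊑ ∀r.¬X,  X⁺ ⊑ X,  X⁻ ⊑ ¬X.

Let Σ = sig(O) ∖ {G, Q}. No finite set of Σ-consequences implies G⁺ ⊑ ∀rⁿ.¬G⁻ for all n, so there is no uniform interpolant. Renaming G and Q into definers gives a 2-presentation.

To save definers, we let several names share one. For the rest of this section, assume that Σ ⊆ sig(O) and that all names in sig(O) ∖ Σ are concept names. We call them *hidden*.

**Definition 3.** Let σ map D₁, …, D_k to concepts over sig(O), and let τ map the hidden names to concepts over Σ ∪ {D₁, …, D_k}. The pair (σ, τ) is a *lossless k-encoding* if O ⊨ X ≡ (Xτ)σ for every hidden X. An ontology N over Σ ∪ {D₁, …, D_k} is *synonymous* with O if, for some σ and τ of this form, O ∪ def(σ) and N ∪ def(τ) have the same models.

**Example 2** (Example 1 cont'd). Since K alternates along edges, we can store G at the elements in K and Q at the others. A lossless 1-encoding is given by

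D₁σ = (K ⊓ G) ⊔ (¬K ⊓ Q),  Gτ = ∃r^{≤1}.(K ⊓ D₁),  Qτ = ∃r^{≤1}.(¬K ⊓ D₁).

**Lemma 1.** *Each of the following statements implies the next.*

1. *O and Σ have a lossless k-encoding.*
2. *O is synonymous with an ontology over Σ ∪ {D₁, …, D_k}.*
3. *For some σ mapping D₁, …, D_k to concepts without definers, O ∪ def(σ) has a uniform interpolant for Σ ∪ {D₁, …, D_k}.*
4. *dn_Σ(O) ≤ k.*

## 4 Encoding Domino Systems

Fix a domino system 𝒯 and k ≥ 1. We use one role name r, a concept name A_t for each tile t, and three concept names K₀, K₁, K₂, called *phases*. Indices of phases are taken modulo 3. An r-successor e of d is a *j-successor* if d is in K_i and e is in K_{i+j} for some i. The concept

[j]C := ⊓_{i=0,1,2} (¬K_i ⊔ ∀r.(¬K_{i+j} ⊔ C))

says that all j-successors satisfy C. We extend successors and this notation to words over {0,1,2}.

Let W consist of the six permutations of the word 012. We write d ⇝ e, and speak of a *round trip*, if e is a w-successor of d for some w ∈ W. We set

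□C := ⊓_{w∈W} [w]C,  ◇C := ¬□¬C,  ◇^{≤n}C := C ⊔ ◇C ⊔ … ⊔ ◇ⁿC.

The *base ontology* B_𝒯 consists of

- **(B1)** axioms stating that the K_i partition the domain, and that the A_t do so too,
- **(B2)** ⊤ ⊑ ¬[j]⊥ for j = 0, 1, 2,
- **(B3)** A_t ⊑ [1](⊔_{(t,t′)∈H} A_{t′}) ⊓ [2](⊔_{(t,t′)∈V} A_{t′}) for t ∈ T.

The ontology O_{𝒯,k} extends B_𝒯 by

- **(O1)** G ⊑ ∀r.G and ¬G ⊑ ∀r.¬G,
- **(O2)** Q_i ⊑ □Q_i and ¬Q_i ⊑ □¬Q_i for 1 ≤ i ≤ k,
- **(O3)** X⁺ ⊑ X and X⁻ ⊑ ¬X for X ∈ {G, Q₁, …, Q_k}.

The concept names X⁺ and X⁻ are called *probes*. The signature Σ_{𝒯,k} contains all names of O_{𝒯,k} except G, Q₁, …, Q_k.

Intuitively, a j-successor is a step in the plane by the vector v_j, where

v₀ = (−1,−1),  v₁ = (1,0),  v₂ = (0,1),

and the point (x,y) has phase x+2y mod 3. In the plane, every round trip returns to its start. The ontology cannot enforce this, but models with this property yield tilings.

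**Lemma 2.** *If B_𝒯 has a model in which d ⇝ e implies d = e, then 𝒯 tiles the plane.*

## 5 Saving a Definer

### 5.1 Systems Without a Tiling

Call an element a *defect* if a round trip leads from it to an element that is distinguished from it by a concept over sig(B_𝒯). If there is no tiling, defects are found everywhere, and finitely many concepts suffice to detect them.

**Lemma 3.** *If 𝒯 does not tile the plane, there are a number n and a finite set Γ of concepts over sig(B_𝒯) such that*

B_𝒯 ⊨ ⊤ ⊑ ∃r^{≤n}. ⊔_{C∈Γ} (C ⊓ ◇¬C).

A defect could leave the storage of the Q_i to the end point of its round trip. However, that element may be a defect as well. The next lemma selects a set F of elements that can all be relieved at once. It plays the part of K in Example 2.

**Lemma 4.** *If 𝒯 does not tile the plane, there are a number ℓ and a concept F over sig(B_𝒯) such that*

(a) B_𝒯 ⊨ ⊤ ⊑ ∃r^{≤ℓ}.F  *and*  (b) B_𝒯 ⊨ ⊤ ⊑ ◇^{≤ℓ}¬F.

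We can now store G inside F and the Q_i outside F.

**Theorem 1.** *If 𝒯 does not tile the plane, then O_{𝒯,k} and Σ_{𝒯,k} have a lossless k-encoding, namely*

D_iσ = (F ⊓ G) ⊔ (¬F ⊓ Q_i),  Gτ = ∃r^{≤ℓ}.(F ⊓ D₁),  Q_iτ = ◇^{≤ℓ}(¬F ⊓ D_i).

### 5.2 Systems With a Tiling

Given a tiling, we can choose the values of Q₁, …, Q_k freely at each point of the plane, and choose G once for the whole plane. Unraveling the result gives a tree model. Because of the probes, any presentation must allow the hidden values to be recovered from nearby values of the definers. Counting shows that k bits per point are too few for this, whatever first-order formulas are used.

**Theorem 2.** *If 𝒯 tiles the plane, then O_{𝒯,k} and Σ_{𝒯,k} have no first-order k-presentation.*

### 5.3 Undecidability

Theorems 1 and 2 already give undecidability. We strengthen this to a fixed signature, by representing the concept names of Σ_{𝒯,k} as dead-end paths of different lengths.

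**Lemma 5.** *From 𝒯 and k, one can compute an ontology O\* over {r, G, Q₁, …, Q_k} with the following properties. If 𝒯 does not tile the plane, then O\* and {r} have a lossless k-encoding. Otherwise, they have no k-presentation.*

**Theorem 3.** *For every fixed k ≥ 1, deciding whether dn_Σ(O) ≤ k for an ALC ontology O is RE-complete, and hence undecidable. This holds even if Σ = {r} and O uses only r and k+1 concept names.*

**Corollary 1.**

1. *For k ≥ 1, there is no computable function f such that, whenever dn_Σ(O) ≤ k, some k-presentation (N, σ) satisfies ‖Nσ‖ ≤ f(‖O‖).*
2. *For c < 2, no algorithm computes for all O and Σ a presentation with at most c·dn_Σ(O) definers.*

Theorem 1 produces a solution in ALC, while Theorem 2 excludes all first-order solutions. Inverse roles, counting, role axioms or the universal role therefore do not help.

**Corollary 2.** *Let k ≥ 1, and let L be a fragment of first-order logic that contains ALC. It is undecidable whether an ALC ontology and a signature have a k-presentation formulated in L.*

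## 6 Uniform Interpolants and Vocabulary Size

Lemma 5 establishes the strongest property of Lemma 1 in one case and refutes the weakest in the other. It thus covers every property in between.

**Corollary 3.** *For every fixed k ≥ 1, each of the four properties in Lemma 1 is undecidable, even if Σ = {r} and O uses only r and k+1 concept names.*

**Uniform interpolants.** When a uniform interpolant does not exist, one may try to repair this by defining a new concept name and adding it to the signature. By Property 3, it is undecidable whether such a repair is possible.

**Vocabulary size.** By Property 2, it is undecidable whether an ontology with one role name and two concept names is synonymous with an ontology over the same role name and one concept name.

There is also an algebraic reading. The concepts over sig(O), modulo equivalence under O, form the modal algebra whose generators are the concept names and whose defining relations are the axioms. For Σ = {r}, Property 1 says that k elements generate this algebra. Hence the least number of generators of a finitely presented modal algebra is not computable, although these algebras have a decidable word problem.

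## 7 Minimizing Length

If definers are not counted, then O is a general module of itself, and a shortest general module can be found by exhaustive search. A simple padding argument shows that even a rough approximation is as hard as deciding inseparability.

**Proposition 1.** *Deciding whether an ALC ontology O has a general module for Σ of length at most a given number is 2ExpTime-complete. For every fixed 0 < ε < 1, it is 2ExpTime-hard to distinguish inputs with a general module of length at most ‖O‖^ε from inputs whose general modules all have length at least (1−ε)‖O‖.*

## 8 Conclusion

For ALC, it is decidable whether a general module needs definers at all, but undecidable whether it needs more than k, for each k ≥ 1. No terminating method can therefore always attain the definer number. The result concerns definers that stand for freely chosen concepts. It does not cover definers restricted to subconcepts of the input, or auxiliary names without definitions. We leave open whether the definer number can be approximated within some factor c ≥ 2, and whether it is computable for EL.

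## A Proofs

### A.1 Proof of Lemma 1

*1 implies 2.* Let (σ, τ) be a lossless k-encoding, and set

N := Oτ ∪ {D_i ≡ (D_iσ)τ | 1 ≤ i ≤ k}.

In a model of O ∪ def(σ), the concepts Xτ, (Xτ)σ and X coincide for each hidden X. So def(τ) holds, and applying τ does not change the extension of any concept. Hence N holds. Conversely, in a model of N ∪ def(τ), applying τ again changes no extension. The two parts of N then give O and def(σ).

*2 implies 3.* We have O ∪ def(σ) ⊨ N. Every model of N becomes a model of N ∪ def(τ), and thus of O ∪ def(σ), by reinterpreting only the hidden names. So N is a uniform interpolant as required.

*3 implies 4.* Let N be the uniform interpolant. Conditions (P1) and (P2) are immediate. Every model of O satisfies N once each D_i is interpreted as D_iσ, which gives (P3). ∎

### A.2 Proof of Lemma 2

Let e and e′ be j-successors of d, and choose j′, j″ with jj′j″ ∈ W. By (B2), e has a j′j″-successor. This element is the end of a round trip from d, so it equals d. Hence e′ is a j′j″j-successor of e, and e′ = e. The j-successor relation is therefore a total function f_j.

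The composition of f₀, f₁ and f₂ in any order is the identity. So all three are bijections, and f₁f₂ = f₀⁻¹ = f₂f₁. Fix an element d, and let t(x,y) be the tile of f₁^x f₂^y(d). By (B3), t is a tiling. ∎

### A.3 Proof of Lemma 3

All concepts in this proof are over sig(B_𝒯). Suppose that no such n and Γ exist. By compactness, there is a model I of B_𝒯 with an element that satisfies

∀rⁿ.(¬C ⊔ □C) for all n ≥ 0 and all concepts C.

Restrict I to the elements reachable from this element, which preserves the truth of concepts. Now I satisfies C ⊑ □C for every C.

Let J be the quotient of I that identifies elements satisfying the same concepts. A class inherits the concept names of its members. There is an r-edge between two classes if there is one between some of their members. Every edge of I induces an edge of J with the same labels at its ends, and every edge of J arises in this way. Hence J satisfies (B1)–(B3).

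Consider a round trip c₀, c₁, c₂, c₃ in J with word j₁j₂j₃, and a concept C that the members of c₀ satisfy in I. They also satisfy [j₁][j₂][j₃]C. Some member of c₁ is a j₁-successor of some member of c₀, so all members of c₁ satisfy [j₂][j₃]C. Repeating this step twice shows that the members of c₃ satisfy C. As concepts are closed under negation, c₃ = c₀. By Lemma 2, 𝒯 tiles the plane, a contradiction. ∎

### A.4 Proofs of Lemma 4 and Theorem 1

*Proof of Lemma 4.* Take n and Γ from Lemma 3. Let E₁, …, E_p be the conjunctions that contain, for each C ∈ Γ, either C or ¬C. Each element satisfies exactly one E_i, and we call i its *color*. Define

Down := ⊔_{j<i} (E_i ⊓ ◇E_j),

Up := ⊔_{j>i} (E_i ⊓ ◇E_j),

F := Down ⊔ (Up ⊓ ¬◇^{≤p}Down),

and let ℓ := n+3p. Consider a model of B_𝒯.

(a) Within n edges, every element reaches some d that has a round trip to a different color. Thus d is in Down or in Up. Then either d is in F, or d reaches an element of Down, and hence of F, within p round trips. These take at most 3p edges.

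(b) Start at any element. As long as the current element is in Down, follow a round trip to a smaller color. After fewer than p round trips, we reach an element e outside Down. If e is outside F, we are done.

Otherwise, no element within p round trips of e is in Down. Starting from e, follow a round trip to a larger color as long as the current element is in Up. After fewer than p round trips, we reach an element outside Up. It is also outside Down, and hence outside F. In total we used fewer than 2p ≤ ℓ round trips. ∎

*Proof of Theorem 1.* The concept (Gτ)σ is equivalent to ∃r^{≤ℓ}.(F ⊓ G). By (O1), G is constant along r-paths, and by Lemma 4(a), every element reaches F within ℓ edges. So this concept is equivalent to G under O_{𝒯,k}.

Likewise, (Q_iτ)σ is equivalent to ◇^{≤ℓ}(¬F ⊓ Q_i). By (O2) and Lemma 4(b), this is equivalent to Q_i under O_{𝒯,k}. ∎

### A.5 Proof of Theorem 2

Write O and Σ for O_{𝒯,k} and Σ_{𝒯,k}. Fix a tiling t, and suppose that (N, σ) is a first-order k-presentation. Choose ρ as in (L1) for all formulas D_iσ, and R as in (L2) for N.

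**Tree models.** Let 𝔽 be the free group on g₀, g₁, g₂, and let π: 𝔽 → ℤ² be the surjective homomorphism with π(g_j) = v_j. A *setting* is a pair s = (γ, q) with γ ∈ {0,1} and q: ℤ² → {0,1}^k. It determines an interpretation U_s with domain 𝔽:

- r consists of all pairs (u, ug_j);
- if π(u) = (x,y), then u has phase x+2y mod 3 and tile t(x,y);
- u is in G iff γ = 1, and in Q_i iff the i-th bit of q(π(u)) is 1;
- all other names are empty.

The underlying undirected graph is a tree of degree 6. The only j-successor of u is ug_j. Since v₀+v₁+v₂ = 0, round trips preserve π. Hence U_s ⊨ O. A *probed variant* of U_s is obtained by adding one element to one probe, in a way that respects (O3). It is also a model of O.

Let I be the disjoint union of infinitely many copies of every U_s and of every probed variant. Then I ⊨ O. Obtain I′ by interpreting each D_i as D_iσ in I and restricting to the signature Σ ∪ {D₁, …, D_k}. By (P1) and (P3), I′ ⊨ N. By (L1), copies of the same component receive the same values of the definers. So every neighborhood type realized in I′ is realized infinitely often.

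Left multiplication by an element of the kernel of π is an automorphism of U_s. By (L1), the values of the definers at u in a copy of U_s thus depend only on s and π(u). They define a function code_s: ℤ² → {0,1}^k.

**Lemma 6.** *Let s = (γ, q) and s′ = (γ′, q′) be settings and p ∈ ℤ². If code_s and code_{s′} agree on the square p + [−R,R]², then γ = γ′ and q(p) = q′(p).*

*Proof.* Suppose not. After possibly swapping s and s′, some hidden name X holds on π⁻¹(p) in U_s and fails there in U_{s′}. Pick u with π(u) = p, let z = g₀g₁g₂, and choose h with 3h > R+ρ. The elements uz^{−h} and uz^h lie in π⁻¹(p), at distance 3h from u.

Consider the variant of U_s with uz^{−h} in X⁺, and the variant of U_{s′} with uz^h in X⁻. Let U⁺ and U⁻ be the corresponding components of I′, both viewed as interpretations with domain 𝔽.

These two interpretations agree on the ball of radius R around u. Indeed, they have the same phases and tiles. Every element of the ball is at distance greater than ρ from the probed elements. So it is in no probe, and by (L1) its definers are given by code_s in U⁺ and by code_{s′} in U⁻. Each edge changes each coordinate of π by at most 1, so π maps the ball into the square on which the codes agree.

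Deleting the edge (u, ug₀) splits the tree into two parts. The part containing u also contains uz^{−h}, and the other part contains uz^h. Let J be the whole tree, labeled as in U⁺ on the first part and as in U⁻ on the second.

Every path between the parts passes through u. So the R-neighborhood of any element meets the opposite part only within distance R of u, where U⁺ and U⁻ agree. Every R-neighborhood of J therefore occurs in U⁺ or in U⁻. By (L2), the disjoint union of I′ and J is a model of N.

By (O1)–(O3), O entails the Σ-axiom X⁺ ⊑ [(012)^{2h}]¬X⁻. This axiom fails in J at uz^{−h}, which contradicts (P2). ∎

**Counting.** Let b = 2R+1 and a = 2^{kb²}. Thus a ≥ 2 is the number of functions from a b×b block to {0,1}^k. For m ≥ 3, divide a square S ⊆ ℤ² of side mb into m² such blocks. Let n_m be the number of different restrictions of code_s to S, where s ranges over the settings with γ = 0.

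Fix one setting s₁ with γ = 1. By Lemma 6, applied to the center of a block, no setting with γ = 0 has the same code as s₁ on that block. So one pattern is excluded on each block, and

n_m ≤ (a−1)^{m²}.

On the other hand, by Lemma 6, the code on S determines q on the (m−2)² inner blocks. As q is arbitrary,

n_m ≥ a^{(m−2)²}.

Together these give (1−2/m)² · log a ≤ log(a−1), which is false for large m. This proves Theorem 2. ∎

### A.6 Proof of Lemma 5

Write O and Σ for O_{𝒯,k} and Σ_{𝒯,k}, and let L₁, …, L_m be the concept names in Σ. We treat ∀r.C as ¬∃r.¬C. Set

Long := ∃r^m.⊤,  Z_j := ∃r^{j−1}.⊤ ⊓ ∀r^j.⊥ for 1 ≤ j ≤ m.

Define a translation C ↦ C\* that commutes with Boolean operators, keeps hidden names and definers, and satisfies

L_j\* := ∃r.Z_j,  (∃r.C)\* := ∃r.(Long ⊓ C\*).

The ontology O\* contains Long ⊓ C\* ⊑ C′\* for each axiom C ⊑ C′ of O, and X ⊑ Long for each hidden X.

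If Long is non-empty in an interpretation I, let I↓ be the restriction of I to Long, with each L_j interpreted by the extension of L_j\* in I. By induction, an element of Long satisfies C\* in I iff it satisfies C in I↓. In particular, I ⊨ O\* implies I↓ ⊨ O. Consequently,

(†) if O ⊨ C ⊑ C′ for a Σ-axiom C ⊑ C′, then O\* ⊨ Long ⊓ C\* ⊑ C′\*.

**No tiling.** Take (σ, τ) from Theorem 1, and map D_i to Long ⊓ (D_iσ)\* and each hidden X to Long ⊓ (Xτ)\*. Let I ⊨ O\*, and interpret the definers accordingly. Outside Long, both X and Long ⊓ (Xτ)\* are false. If Long is non-empty, then I↓ is a model of O ∪ def(σ), so X and Xτ coincide in I↓. Hence X and Long ⊓ (Xτ)\* coincide in I, and we have a lossless k-encoding for O\* and {r}.

**Tiling.** Suppose that (N, σ) is a k-presentation for O\* and {r}. We construct one for O and Σ, contradicting Theorem 2. We may assume that σ uses only names of O\*, since all other names can be treated as empty.

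Let P be the path z_m → … → z₁ of r-edges, with the hidden names empty and each D_i interpreted as D_iσ. Since Long is empty in P, we have P ⊨ O\*, and thus P ⊨ N.

Let J be an interpretation in which every element has an r-successor. Obtain J↑ by adding a disjoint copy of P and an r-edge from each element of L_j to z_j. In J↑, the concept Long denotes the domain of J, and Z_j denotes {z_j}. Hence (J↑)↓ agrees with J on Σ, the hidden names and the definers. The truth value of a concept at z_j is the same in J↑ as in P.

For concepts over r, the hidden names and the definers, define C° by keeping names, commuting with Boolean operators, and setting

(∃r.C)° := ∃r.C° ⊔ ⊔{L_j | z_j satisfies C in P}.

By induction, an element of J satisfies C° in J iff it satisfies C in J↑. Define

N° := {C° ⊑ C′° | C ⊑ C′ ∈ N} ∪ {⊤ ⊑ ∃r.⊤},  D_iσ° := (D_iσ)°.

Clearly (N°, σ°) satisfies (P1).

For (P3), let J ⊨ O ∪ def(σ°). By (B2), every element has an r-successor. Then J↑ ⊨ O\* ∪ def(σ), so J↑ ⊨ N, and hence J ⊨ N°.

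For (P2), let J ⊨ N°. Since also P ⊨ N, we have J↑ ⊨ N. Let C ⊑ C′ be a Σ-axiom entailed by O. By (†), O\* entails the {r}-axiom Long ⊓ C\* ⊑ C′\*. So N entails it, and it holds in J↑. Hence C ⊑ C′ holds in J. ∎

### A.7 Proofs of Theorem 3 and Corollaries 1–3

*Theorem 3.* Conditions (P1) and (P3) are decidable. If (P3) holds, every Σ-axiom entailed by N is entailed by O. Condition (P2) then amounts to N ≡_Σ O, which is decidable. Enumerating all pairs (N, σ) shows membership in RE. By Lemmas 1 and 5, dn_{r}(O\*) ≤ k iff 𝒯 does not tile the plane, which gives hardness.

*Corollary 1.* The length of Nσ bounds both the length of N and the length of D_iσ for each definer occurring in N. Definers that do not occur can be mapped to ⊤. A computable bound f would thus leave finitely many candidates, up to renaming names outside sig(O) ∪ Σ. Each can be checked effectively, which contradicts Theorem 3. An algorithm as in Item 2 would return at most one definer iff dn_Σ(O) ≤ 1, which again contradicts Theorem 3.

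*Corollary 2.* By Lemma 1 and Theorems 1 and 2, O_{𝒯,k} and Σ_{𝒯,k} have a k-presentation in L iff 𝒯 does not tile the plane.

*Corollary 3.* By Lemmas 1 and 5, each of the four properties holds for O\* and {r} iff 𝒯 does not tile the plane. ∎

### A.8 Proof of Proposition 1

For the upper bound, it suffices to consider candidates of length at most ‖O‖. Up to renaming names outside sig(O) ∪ Σ, there are exponentially many, and each can be checked in 2ExpTime.

For hardness, take an instance O₁ ⊆ O₂, Σ₀ of inseparability. With fresh concept names B, A₁, …, A_m, let O consist of

- the axioms of O₁ and A₁ ⊔ … ⊔ A_m ⊑ B,
- B ⊑ ∀r.B for every role name r in sig(O₂) ∪ Σ₀, and
- B ⊓ C ⊑ C′ for every axiom C ⊑ C′ of O₂.

Let Σ = Σ₀ ∪ {A₁, …, A_m}. Then ‖O‖ = m+s, where s ≥ ‖O₁‖ is polynomial in the instance and independent of m.

Suppose that O₁ ≡_{Σ₀} O₂. Then also O₁ ≡_Σ O₂. Every model of O₂ becomes a model of O when B is interpreted as the whole domain. So every Σ-axiom entailed by O is entailed by O₂, and hence by O₁. Thus O₁ is a general module of length at most s.

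Otherwise, some Σ₀-axiom C ⊑ C′ is entailed by O₂ but not by O₁. It is not entailed by O, since every model of O₁ becomes a model of O when B and the A_i are made empty. In a model of O, the extension of B is closed under successors and, if non-empty, induces a model of O₂. So O ⊨ A_i ⊓ C ⊑ C′ for every i. A general module that does not mention A_i would therefore entail C ⊑ C′, which is impossible because the module is entailed by O. So every general module has length at least m.

It remains to choose m, polynomial in s, such that s ≤ m^ε and s ≤ εm. ∎
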